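# On Crowds, Wide Tables, and Medians: Or, Where Safe *k*-Anonymization Falls Short of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Qardaji and Su showed that random sampling followed by "safe" $k$-anonymization satisfies $(\epsilon,\delta)$-differential privacy. We ask two questions about their method. How much of the power of differential privacy does it capture? Does it capture the rest when applied to small blocks of tuples?

We allow any adaptive sequence of pure differentially private queries and freshly sampled $k$-anonymizations on $n$ tuples, with budgets summing to $\epsilon\le1$ and $\delta\le 1/(200n)$. On tables with $w$ binary attributes, such a program needs $\Omega(w/\epsilon)$ tuples to publish a row that retains a constant fraction of the attributes. This holds even when 99% of the attributes are the same for everyone, in which case general differential privacy needs only $O(\log w+\log(1/\delta)/\epsilon)$ tuples.

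For finding an interior point in an ordered domain of size $N$, with fixed $\epsilon$ and inverse-polynomial $\delta$, we show that $\Theta(\log\log N)$ tuples are necessary and sufficient. If blocks of $r$ tuples are anonymized, for any fixed $r$, the answer is $\Theta(\log^{(r+1)}N)$, an iterated logarithm. Safe $k$-anonymization is therefore the first level of an infinite, strict hierarchy between pure and approximate differential privacy.

## 1 Introduction

This paper is about the limits of hiding in a crowd as a way of designing private algorithms. Li, Qardaji and Su [1] proved that a curator satisfies $(\epsilon,\delta)$-differential privacy (DP) if she samples the tuples, applies a fixed map to each, and publishes the values that occur at least $k$ times. A fixed map may suit the data poorly. They therefore introduced *$\epsilon$-safe* $k$-anonymization, in which an arbitrary $\epsilon$-DP algorithm selects the map. They also observed that the procedure can be repeated on fresh samples.

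Our first question is how far this method can be taken. It includes all of pure DP, and it escapes the packing lower bounds for pure DP: a few identical tuples suffice to publish a value from a domain of any size. One might hope that, with well-chosen maps and enough rounds, it delivers everything that a positive $\delta$ allows.

Our second question concerns a natural extension, in which the map is applied to blocks of $r$ tuples. With polynomially large blocks, publishing frequent values is known to be essentially universal for statistical tasks [2]. Is some constant block size enough?

Both hopes fail on basic steps of anonymization itself. One step is deciding which attributes to suppress. The other is cutting a numerical attribute somewhere inside the range of the data, as Mondrian [3] does at the median. We prove the following.

- **On wide tables, safe $k$-anonymization gains nothing over pure DP.** Finding a constant fraction of the $w$ attributes on which the population (mostly) agrees takes $\Theta(w/\epsilon)$ tuples. This is exponentially more than general DP needs (Theorem 3).

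- **For interior points, each additional tuple in a block gains exactly one logarithm.** For every fixed $r$ we give matching bounds of order $\log^{(r+1)}N$ (Theorems 4 and 5). Coming within a polynomial of the $\log^*N$ complexity of general DP requires $r\ge(1-o(1))\log^*N$.

- **The lower bounds do not depend on how crowds are detected.** They hold for any protocol with a DP transcript that sends limited information about the data, together with a limited number of arbitrarily long values computed from single tuples (or from $r$ tuples). The tool is a packing argument for such protocols (Theorem 2).

| Method | Wide tables | Interior point |
|---|---|---|
| Pure DP | $\Theta(w)$ | $\Theta(\log N)$ |
| Pure DP and safe $k$-anonymization | $\boldsymbol{\Theta(w)}$ | $\boldsymbol{\Theta(\log\log N)}$ |
| The same, on blocks of fixed size $r$ | not studied | $\boldsymbol{\Theta(\log^{(r+1)}N)}$ |
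| All of $(\epsilon,\delta)$-DP | $O(\log w)$ | $\tilde\Theta(\log^*N)$ [4, 5] |

*Table 1: Number of tuples needed for fixed $\epsilon\le 1$ and $\delta=1/(200n^2)$. Bold entries are new.*

Section 2 sets up the model and the packing argument, and Section 3 applies them. Sections 4 and 5 cover earlier work and open questions. The longer proofs are in the appendix.

## 2 Programs Built from Safe *k*-Anonymization

### 2.1 Differential Privacy and Sampling

A dataset is a sequence $D=(x_1,\dots,x_n)$ over a finite domain $X$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$$
for every event $O$, whenever $D'$ is obtained from $D$ by replacing one tuple. Pure DP, or $\epsilon$-DP, is the case $\delta=0$. We write $\log$ for the base-2 logarithm and $\log^{(i)}$ for its $i$-fold iterate. KL divergence is measured in nats.

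The procedure $\mathsf{Anon}(g,k,\beta)$ keeps each row independently with probability $\beta$ and applies $g$ to the kept rows. It outputs each value that occurs at least $k$ times, with its count.

**Fact ([1, Theorem 5]).** *Let $0<\beta<1$, $\epsilon\ge-\ln(1-\beta)$ and $\gamma=1-(1-\beta)e^{-\epsilon}$. For fixed $g$, $\mathsf{Anon}(g,k,\beta)$ is $(\epsilon,d(k,\beta,\epsilon))$-DP with respect to adding or removing a row, where*
$$d(k,\beta,\epsilon)=\max_{m\ge\lceil k/\gamma-1\rceil}\Pr[\mathrm{Bin}(m,\beta)>\gamma m].$$

For $\epsilon\le1$ this gives $(2\epsilon,4d)$-DP with respect to replacement.

### 2.2 Safe Programs

**Definition 1 (Safe program).** A *safe program of arity $r\le n$* is a finite sequence of steps with budgets $(\epsilon_i,\delta_i)$ fixed in advance. Step $i$ is one of the following.

- An arbitrary $\epsilon_i$-DP query on $D$.
- A run of $\mathsf{Anon}(g,k,\beta)$ on a fresh sample, with $k\ge2$, $\epsilon_i\ge-\ln(1-\beta)$ and $d(k,\beta,\epsilon_i)\le\delta_i$. Its rows are disjoint blocks of at most $r$ tuples.

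The query, or the blocks and $(g,k,\beta)$, may depend on earlier answers. The output is a function of the answers. The program's *budget* is $(\epsilon,\delta)=(\sum\epsilon_i,\sum\delta_i)$.

An $\epsilon$-safe $k$-anonymization whose map is selected from the full dataset is a two-step program of arity 1. The lower bounds also cover a single $\epsilon$-safe $k$-anonymization whose map is selected from the sample itself; see the end of Appendix A.2.

### 2.3 A More General Model

**Definition 2 (Protocol).** A *protocol of arity $r$* produces a transcript consisting of a bounded number of discrete messages. The history $h$ so far determines whether it stops and, if not, which of two kinds of message comes next.

- A *summary* is any randomized function of $(D,h)$. It comes with a reference distribution $\nu_h$ that does not depend on $D$. Its *cost* is the KL divergence of its law, given $(D,h)$, from $\nu_h$.
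- A *value* equals $g_h(x_{i_1},\dots,x_{i_r})$, where the map $g_h$ is determined by $h$. The distinct indices may be chosen in any way and need not be revealed.

Suppose that on every dataset the expected total cost is at most $B$ and the expected number of values is at most $s$. The *volume* of the protocol is then
$$V=B+s\ln(n+s+1).$$
The protocol is *private* if its transcript is $(2,1/(50n))$-DP. Its output is a function of the transcript.

A value may be arbitrarily long without affecting the volume.

**Proposition 1.** *Suppose a safe program of arity $r$ has $\sum\epsilon_i^2\le1$ and $\delta_i\le1/(n+1)$ for all $i$. Then its answers can be rewritten, one-to-one, as the transcript of a protocol of arity $r$ with*
$$V\le12\sum_i\min\{\epsilon_in,(\epsilon_in)^2\}.$$
*If its budget has $\epsilon\le1$ and $\delta\le1/(200n)$, this protocol is private and $V\le12\epsilon n$.*

The proof is in Appendix A.1.

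### 2.4 A Packing Argument for Protocols

Let $P$ be a measure on $X$. A value $a$ sent after history $h$ has *mass* $P^r(g_h=a)$. A history is *$\tau$-heavy* for $P$ if each of its values has mass at least $\tau$.

Let $\nu(h)$ be the product of the reference probabilities of the summaries in $h$. For a set $G$ of complete transcripts, put $\nu(G)=\sum_{\pi\in G}\nu(\pi)$. This can be far larger than 1. However, for every distribution $P$,
$$\sum_\pi\nu(\pi)\prod_{\text{values of }\pi}(\text{mass under }P)\le1.\tag{1}$$
Indeed, each term is the probability of $\pi$ when summaries are drawn from their reference distributions and values are computed from fresh draws from $P$.

**Theorem 2.** *Consider a private protocol of arity $r$ and a distribution $P$. Put*
$$S=\lfloor10s\rfloor,\qquad\tau=\big(400r(S+1)n^r\big)^{-r}.$$
*Let $\mathcal H(P)$ be the set of transcripts that have at most $S$ values and are $\tau$-heavy for $P$. If the transcript lies in a set $G$ with probability at least $2/3$ when $D\sim P^n$, then*
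$$\nu(G\cap\mathcal H(P))\ge e^{-2B}/4.$$

The proof is in Appendix A.2. Later we use only that $S\le10s$ and $\ln(1/\tau)=O(r^2\ln(n+s+1))$.

To obtain a lower bound, we need populations that require different answers but have largely the same heavy transcripts. The main difficulty is adaptivity: one long value can tell the protocol a great deal, and all later maps may depend on it.

## 3 The Limits of Safe *k*-Anonymization

### 3.1 Wide Tables

A *subcube* of $\{0,1\}^w$ fixes some attributes and leaves the others *free*. Suppose the tuples are drawn independently and uniformly from an unknown subcube with at most $pw$ free attributes. Suppressing the free attributes makes all tuples identical, so an excellent anonymization exists. We consider two modest goals.

**(a)** Output a set $K$ of at least $\alpha w$ attributes, at most $p|K|/4$ of which are free.

**(b)** Publish a value that retains at least $\alpha w$ attributes, produced by a map that only replaces attributes by $*$. The suppressed attributes may vary from tuple to tuple, and all other maps in the protocol are unrestricted.

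**Theorem 3.** *Fix $p,\alpha\in(0,1/2]$. There is $c>0$ such that the following holds for all sufficiently large $w$. Suppose a private protocol of arity 1 achieves goal (a) with probability at least $2/3$ on every such subcube. Then $V\ge cw$. The same holds for goal (b).*

*In particular, for either goal, a safe program of arity 1 with $\epsilon\le1$ and $\delta\le1/(200n)$ needs $n\ge cw/(12\epsilon)$.*

The proof is in Appendix A.3. It shows that a heavy transcript can be described briefly given one random tuple, whereas one tuple says nothing about which attributes are free.

**Comparison with pure DP.** Describe a subcube by its mean $z\in\{0,\frac12,1\}^w$, and give $z$ the score $-\|\sum_ix_i-nz\|_\infty$. Once $n$ is a large enough multiple of $\log w$, with high probability the true $z$ scores at least $-n/8$ and all others score at most $-3n/8$. The exponential mechanism [6] then finds $z$ from $O(w/\epsilon)$ tuples. So the bound for (a) is tight, and it is attained without anonymization.

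**Comparison with general DP.** On the same event, rounding the column means gives $z$, and replacing fewer than $n/8$ tuples does not change the rounding. Propose-test-release [7] therefore publishes $z$ from $O(\log w+\log(1/\delta)/\epsilon)$ tuples. One run of $\mathsf{Anon}$ then retains every fixed attribute. Thus the requirement in [1] that the map be chosen with *pure* DP can cost an exponential factor, and repetition does not recover it.

### 3.2 Interior Points

In the *interior point problem*, the tuples are drawn independently from an unknown distribution $P$ on $\{0,\dots,N-1\}$. For every $P$, with probability at least $2/3$, the output must lie between the least and greatest points of the support, inclusive. Any approximate median is a solution.

**Theorem 4.** *There is an absolute constant $C$ such that, if $r\ge1$ and $\log^{(r)}N\ge2$, every private protocol of arity $r$ for the interior point problem satisfies*
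$$\log^{(r+1)}N\le C^r(V+1).$$
*In particular, a safe program of arity $r$ with $\epsilon\le1$ and $\delta\le1/(200n)$ needs*
$$n\ge\frac{C^{-r}\log^{(r+1)}N-1}{12\epsilon}.$$

The proof is in Appendix A.4. It builds a random sequence of about $\log^{(r)}N$ populations, ordered from left to right, along which any map on $r$ tuples acquires few heavy values in total. A martingale maximal inequality removes one argument of the map at the price of one exponential in the domain size.

The height of the iterated logarithm is correct.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $\log^{(r)}N\ge2$, $0<\epsilon\le1$ and $0<\delta<1$. A safe program of arity $r$ and budget $(\epsilon,\delta)$ solves the interior point problem whenever*
$$n\ge2^{Cr^2}\cdot\frac{\log^{(r+1)}N+\log(1/\delta)}{\epsilon}.$$

The proof is in Appendix A.5.

### 3.3 Remarks on the Results

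**Growing blocks.** If $r\le(1-c)\log^*N$ for a constant $c>0$, then $\log^{(r+1)}N$ is at least a tower of height $c\log^*N-O(1)$. By Theorem 4, volume polynomial in $\log^*N$ therefore requires $r\ge(1-o(1))\log^*N$.

**Advanced composition.** Suppose we know only that $\sum\epsilon_i^2\le\epsilon^2\le1$, that each $\delta_i\le1/(n+1)$, and that the transcript is private. Then $V\le12\epsilon^2n^2$. The bounds become $\Omega(\sqrt w/\epsilon)$ and, for fixed $r$, $\Omega(\sqrt{\log^{(r+1)}N}/\epsilon)$. Both the exponential separation and the strict hierarchy survive.

**What is not covered.** Everything on which a map depends must appear in the private transcript. An algorithm that secretly computes its map from the whole dataset falls outside the model. Also, under accounting that charges nothing for rounds with empty output, the volume need not be bounded in terms of $\epsilon n$.

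## 4 Related Work

Gehrke et al. [8] generalized the result of [1] to crowd-blending privacy. Cormode and Bharadwaj [9] developed sampling and thresholding for histograms, heavy hitters and quantiles. Korolova et al. [10] used noisy thresholds to release values from unbounded domains. We know of no earlier lower bound that separates adaptive combinations of thresholded histograms and pure DP queries from general DP.

Aggarwal [11] showed that high-dimensional data often has no good $k$-anonymization. In Theorem 3 a nearly lossless one exists and can be found privately, so the obstacle is safety. Packing bounds for pure DP appear in Hardt and Talwar [12]. Beimel, Nissim and Stemmer [13] showed how stability-based methods evade such bounds, and obtained iterated-logarithm upper bounds by recursion.

The closest work to Section 3.2 is that of Bun et al. [4]. They proved an $\Omega(\log^*N)$ lower bound for interior points under general DP, which Kaplan et al. [14] and Cohen et al. [5] approached from above. Two ideas are taken from [4]: hard inputs that follow a random string to varying depths, and recursion on the lengths of common prefixes. Their recursion pairs up tuples, so the number of tuples behind a derived value doubles at each level. Theorem 5 compares against a common pivot and adds one tuple per level. Theorem 4 shows that this rate is optimal.

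Bun et al. [2] convert DP algorithms for statistical tasks with finite output sets into replicable ones, with polynomial overhead. They convert back by privately releasing a frequent answer among runs on disjoint blocks. Theorem 4 shows that the blocks in such a scheme cannot have bounded size.

The first half of the proof of Theorem 2 adapts the argument of Cohen and Nissim [15] that DP prevents singling out. Lemma 6 uses the entropy proof of Chang's inequality [16], and it resembles results on random restrictions such as [17]. For a single fixed map, the phenomenon behind Theorem 3 is the known difficulty of extracting common bits from correlated strings [18]. Our argument handles adaptively chosen maps.

## 5 Conclusions

Safe $k$-anonymization captures only part of what a positive $\delta$ offers. On wide tables it can be no better than pure DP. For interior points it saves one logarithm, and each further tuple in a block saves one more.

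Two questions remain open. The dependence on $r$ in Theorems 4 and 5 does not match. We also do not know how the wide-table bound decays as $r$ grows.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $\Gamma_i=\min\{\epsilon_in,(\epsilon_in)^2\}$ and $\Gamma=\sum\Gamma_i$.

**Queries.** An $\epsilon_i$-DP query is a summary, with its law on a fixed dataset as the reference. By group privacy, the log-likelihood ratio lies in $[-t,t]$ for $t=\epsilon_in$. Two such distributions have KL divergence at most $t$, and also at most $t^2/2$ [19]. The cost is thus at most $\Gamma_i$.

**Anonymizations.** Send the sorted list of published counts as a summary. Then send the values in the corresponding order, breaking ties by a fixed rule.

If $m$ rows are sampled, there are at most $\lfloor m/k\rfloor$ values and at most $(n+1)^{\lfloor m/k\rfloor}$ possible lists. The law of $m$ does not depend on $D$. As the reference, draw $m$ and then a uniformly random possible list. By convexity of KL divergence, the cost is at most $\mathbb E\lfloor m/k\rfloor\cdot\ln(n+1)$. Since $k\ge2$, we have $\lfloor m/k\rfloor\le\min\{m,m(m-1)\}/k$, and so
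$$\mathbb E\lfloor m/k\rfloor\le\min\{\beta n,\beta^2n^2\}/k.$$

We next bound $k$ from below. Let $m_0=\lceil k/\gamma-1\rceil$, so that $m_0\ge k$ and $\gamma m_0<k$. Among $m_0$ trials we can form $k$ disjoint groups, each of size
$$\lfloor m_0/k\rfloor\ge\max\{1,1/\gamma-2\}\ge1/(3\gamma).$$
As $\beta<\gamma$, each group contains a success with probability at least $1-e^{-\beta/(3\gamma)}\ge\beta/(4\gamma)$. Also $\beta\le\epsilon_i$ and $\gamma\le\beta+\epsilon_i\le2\epsilon_i$. Hence
$$\frac1{n+1}\ge d(k,\beta,\epsilon_i)\ge\Big(\frac{\beta}{8\epsilon_i}\Big)^k.$$
This gives $\beta\ln(n+1)/k\le\beta\ln(8\epsilon_i/\beta)\le3\epsilon_i$. Therefore $\mathbb E\lfloor m/k\rfloor\cdot\ln(n+1)\le3\Gamma_i$.

**Summing.** We may take $B=3\Gamma$ and $s=3\Gamma/\ln(n+1)$. Since $\Gamma\le n^2$, we have $s\le5n^2$ and $n+s+1\le(n+1)^3$. Thus $V\le12\Gamma$. Finally, when $\epsilon\le1$, basic composition makes the transcript $(2\epsilon,4\delta)$-DP. ∎

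### A.2 Proof of Theorem 2

**Published values are heavy.** Let $\rho=\tau^{1/r}$. A *placement* $\phi$ assigns distinct dataset indices to some of the $r$ argument positions. Suppose the $t$-th value is $a$ and its map is $g$. Let $\omega_t(\phi)$ be the probability that $g=a$ when the assigned positions hold the indicated tuples and the others hold fresh draws from $P$. Then $\omega_t(\emptyset)$ is the mass of the value, and $\omega_t(\phi)=1$ for some full placement.

Let $E_i$ be the event that
$$\omega_t(\phi)>\omega_t(\phi-i)/\rho$$
for some $t\le S$ and some $\phi$ that uses index $i$. If no $E_i$ occurs, removing the indices of a full placement one at a time shows that each of the first $S$ values has mass at least $\rho^r=\tau$.

Now run the protocol with $x_i$ replaced by an independent draw from $P$, but evaluate $E_i$ using the original $x_i$. In this experiment $x_i$ is independent of the transcript and of the other tuples. The expectation of $\omega_t(\phi)$ over $x_i$ is $\omega_t(\phi-i)$. At most $rn^{r-1}$ placements use $i$, so Markov's inequality bounds the probability of $E_i$ by $Srn^{r-1}\rho$.

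For fixed tuples, $E_i$ is a set of transcripts, so privacy applies to it. In the real experiment,
$$\Pr\Big[\bigcup_iE_i\Big]\le n\Big(e^2Srn^{r-1}\rho+\frac1{50n}\Big)\le0.04.$$
More than $S$ values are sent with probability at most $s/(S+1)\le0.1$. Hence $G\cap\mathcal H(P)$ has probability at least $2/3-0.14>1/2$.

**Changing the measure.** Consider a second process that draws summaries from their reference distributions and chooses values as the protocol does. On histories that are impossible for $D$ it may choose values arbitrarily. With $D\sim P^n$, this process gives each transcript $\pi$ probability at most $\nu(\pi)$.

By the chain rule and convexity, the real transcript has KL divergence at most $B$ from that of the second process. Let $q$ be the probability of $G\cap\mathcal H(P)$ in the second process. Data processing gives $B\ge\frac12\ln(1/q)-\ln2$. Thus $\nu(G\cap\mathcal H(P))\ge q\ge e^{-2B}/4$. ∎

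**Selecting the map from the sample.** Consider one $\epsilon_1$-safe $k$-anonymization, with $k\ge2$, that selects $g$ from the sample it anonymizes. Use the parameters of [1, Theorem 6]: $\epsilon-\epsilon_1\ge-\ln(1-\beta)$, and assume $\epsilon\le1$ and $d(k,\beta,\epsilon-\epsilon_1)\le1/(n+1)$.

Send $g$ and the list of counts as one summary. Given a sample of size $m$, the law of $g$ has divergence at most $\epsilon_1m$ from its law on the empty sample. The calculation of A.1 then gives $V=O(\epsilon n)$.

The map $g$ is $2$-DP under replacement. Replacing $x_j$ by a fresh draw shows that a given pair $x_i,x_j$ shares a value of mass below $\tau$ with probability at most $e^2\tau$. With $\tau=1/(100n^2)$, the sum over all pairs is at most $0.04$. This replaces the only use of privacy above. So Theorem 2 holds with this $\tau$, and the lower bounds of Theorems 3 and 4 follow up to constant factors.

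### A.3 Proof of Theorem 3

Write $P_C$ for the uniform distribution on a subcube $C$. For sets $A_1,A_2,\ldots\subseteq\{0,1\}^w$, finitely many, put
$$\Psi(C)=\sum_t\ln\frac1{P_C(A_t)}.$$

**Lemma 6.** *Let $w\ge2$ and $0<\eta\le1/2$, and suppose $\Psi(C)\le\eta^3w/24$. For at least half of the points $x\in C$, some subcube $C'\ni x$ has at most $\eta w$ free attributes and satisfies $\Psi(C')\le\eta w/4$.*

*Proof.* If $C$ has at most $\eta w$ free attributes, take $C'=C$. Otherwise draw $x\sim P_C$ and fix free attributes to their values in $x$, one at a time. Continue while the current subcube $C'$ has $f>\eta w$ free attributes and $\Psi(C')\le\eta w/4$.

The next attribute is chosen as follows. Let $b_{tj}$ be the mean of $(-1)^{y_j}$ for $y$ uniform in $A_t\cap C'$. Subadditivity of entropy and Pinsker's inequality give
$$\sum_{j\text{ free}}b_{tj}^2\le2\ln\frac1{P_{C'}(A_t)}.$$
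So some free $j$ has $\sum_tb_{tj}^2\le2\Psi(C')/f\le1/2$, and we fix that attribute.

This multiplies $P_{C'}(A_t)$ by $1\pm b_{tj}$, with a uniformly random sign. The expected increase in $\Psi$ is
$$-\tfrac12\sum_t\ln(1-b_{tj}^2)\le\sum_tb_{tj}^2\le2\Psi(C')/f.$$
Since $f$ drops by one, $(f+1)(f+2)\Psi$ is a supermartingale. At the end $f+1>\eta w$, so
$$\mathbb E\,\Psi(C')\le\frac{(w+1)(w+2)}{\eta^2w^2}\Psi(C)\le\frac{3\Psi(C)}{\eta^2}\le\frac{\eta w}8.$$
With probability at least $1/2$ the final $\Psi$ is at most $\eta w/4$. In that case the process stopped because $f\le\eta w$. ∎

*Proof of Theorem 3.* Let $H$ be the binary entropy in nats. Choose $\eta\in(0,1/2]$ with $H(\eta)+\eta/4\le\alpha p/32$. If $S\ln(1/\tau)>\eta^3w/24$, then $V=\Omega(w)$ and we are done. Assume otherwise.

For goal (a), let $K(\pi)$ be the output set. For goal (b), let it be the set retained by the first value meeting the goal, or the empty set if there is none. For a set $F$ of attributes, let
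$$G_F=\{\pi:\ |K(\pi)|\ge\alpha w,\ \ |K(\pi)\cap F|\le p|K(\pi)|/4\}.$$
If $C$ has free set $F$ with $|F|\le pw$, Theorem 2 gives
$$\nu(G_F\cap\mathcal H(P_C))\ge e^{-2B}/4.\tag{2}$$
This is immediate for (a). For (b), a successful transcript in $\mathcal H(P_C)$ contains a value, so $S\ge1$. A value that retains $f$ free attributes has mass at most $2^{-f}$. Heaviness therefore forces $f\le\log(1/\tau)\le\eta w\le p\alpha w/4$, and the transcript lies in $G_F$.

For a transcript $\pi$, define $\Psi_\pi$ from the sets $g_h^{-1}(a)$ of its values. Let $\mathcal L(x)$ be the set of transcripts $\pi$ such that $\Psi_\pi(C')\le\eta w/4$ for some subcube $C'\ni x$ with at most $\eta w$ free attributes. There are at most $e^{H(\eta)w}$ such subcubes. Applying (1) to each gives
$$\nu(\mathcal L(x))\le e^{H(\eta)w+\eta w/4}\le e^{\alpha pw/32}.$$

Now put each attribute in $F$ independently with probability $p/2$. Fix the other attributes uniformly at random to obtain $C$, and draw $x\sim P_C$. We have $|F|\le pw$ with probability at least $1/2$. Lemma 6 applies to every transcript in $\mathcal H(P_C)$, so (2) gives
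$$\mathbb E\,\nu(G_F\cap\mathcal L(x))\ge e^{-2B}/16.$$

On the other hand, $x$ is uniform on $\{0,1\}^w$ and independent of $F$. By the Chernoff bound, a fixed transcript lies in $G_F$ with probability at most $e^{-\alpha pw/16}$. Hence
$$\mathbb E\,\nu(G_F\cap\mathcal L(x))\le e^{\alpha pw/32}e^{-\alpha pw/16}.$$
It follows that $2B\ge\alpha pw/32-\ln16$. The statement about programs follows from Proposition 1. ∎

### A.4 Proof of Theorem 4

Fix an integer $m\ge2$. Put $t_0=m$, $t_r=2^{t_{r-1}}$ and $X_r=\{0,\dots,t_r-1\}$. For $r\ge1$ we identify $X_r$ with the bit strings of length $t_{r-1}$. Positions are numbered from 0, most significant first.

A *kernel of arity $r$* is a function $g(a\mid x)\ge0$, for $x\in X_r^r$ and $a$ in a finite set, with $\sum_ag(a\mid x)\le1$. For a measure $P$, write $|P|$ for its total mass and put
$$P[g,a]=\sum_xP^r(x)\,g(a\mid x).$$
When $r=0$, $P^0$ is the unit mass on the empty sequence.

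**Lemma 7.** *For every $r\ge0$ there are random measures $P_1,\dots,P_m$ on $X_r$, with $|P_j|\le1$, adapted to a filtration $(\mathcal G_j)$ on a finite probability space, such that:*

1. *$\mathbb E|P_j|=4^{-r}$.*
2. *For $i<j$, the support of $P_i$ lies strictly to the left of the support of $P_j$.*
3. *For every kernel $g$ of arity $r$, every $i$, and every integer $u\ge\max\{\log m,32r\}$,*
$$\mathbb E\Big[\#\{a:\ P_j[g,a]\ge1/u\text{ for some }j>i\}\ \Big|\ \mathcal G_i\Big]\le u^{4^r}+r.$$

*Proof.* For $r=0$, let $P_j$ be the unit mass at $j-1$. Then $P_j[g,a]$ does not depend on $j$, so at most $u$ values qualify.

**Construction.** Let $(Q_j)$ and $(\mathcal F_j)$ be the measures and filtration for $r-1$. Draw an independent uniform string $y\in X_r$. For $z\in X_{r-1}$, let $U_z$ be the uniform distribution on the strings that agree with $y$ before position $z$. Let $U_z^0$ be its restriction, without renormalization, to the strings with a 0 in position $z$. Define
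$$P_j=\sum_{z:\ y_z=1}Q_j(z)\,U_z^0.$$
Let $e_i$ be the largest point in the supports of $Q_1,\dots,Q_i$, or $-1$ if there is none. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $y_0,\dots,y_{e_i}$. Then $P_i$ is $\mathcal G_i$-measurable.

Property 1 holds because $\Pr[y_z=1]=|U_z^0|=1/2$. A string that leaves $y$ at position $z$, with a 0 where $y$ has a 1, is smaller than every string that follows $y$ through position $z$. This gives property 2.

For property 3, condition on $\mathcal G_i$ throughout. The bits of $y$ after position $e_i$ remain uniform and independent of the sequence $(Q_j)$. For $j>i$, $Q_j$ is supported on $Z=\{z\in X_{r-1}:z>e_i\}$. We may assume $Z$ is nonempty.

**Lists.** For $z\in Z^r$, let $v_a(z)$ be the expectation of $g(a\mid x)$ over $x\sim U_{z_1}\times\dots\times U_{z_r}$.

Fix $l\le r$ and $z'\in Z^{r-1}$. Insert $t$ into $z'$ at position $l$, and let $t$ increase through the points of $Z$ that are at least as large as every entry of $z'$. The factors for $z'$ are determined by $y_{<t}$, and $\mathbb E[U_{t+1}\mid y_{<t}]=U_t$. So the $v_a$ are nonnegative martingales in $t$, and their sum is at most 1.

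Let $L_l(z')$ be the list of those $a$ whose martingale ever reaches $1/(2u)$. It depends only on $y$. We claim that
$$\Pr\big[|L_l(z')|>8u^2\big]\le2^{-2u}.\tag{3}$$
By the maximal inequality, given the past at any stopping time, the expected number of martingales that reach $1/(2u)$ at or after that time is at most $2u$. Apply this at the first time the list has at least $q$ entries. Markov's inequality gives
$$\Pr[|L_l(z')|\ge q+4u]\le\tfrac12\Pr[|L_l(z')|\ge q].$$
Iterating $2u$ times from $q=1$ proves (3).

Call a list *long* if it has more than $8u^2$ entries. Call $j>i$ *exceptional* if
$$\sum_lQ_j^{r-1}\{z':L_l(z')\text{ is long}\}>1/(4u).$$
By (3), independence and Markov's inequality, this has probability at most $4ru2^{-2u}$. Each $j$ has at most $u$ values with $P_j[g,a]\ge1/u$. Since $m\le2^u$ and $u\ge32r$, the exceptional indices contribute at most $4mru^22^{-2u}\le1$ values in expectation.

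**Removing one argument.** Define a kernel of arity $r-1$ by
$$\tilde g(a\mid z')=\frac{\#\{l:\ a\in L_l(z'),\ L_l(z')\text{ is not long}\}}{8ru^2}$$
on $Z^{r-1}$, and by zero elsewhere.

Suppose $j>i$ is not exceptional and $P_j[g,a]\ge1/u$. As $U_z^0\le U_z$, we have $\sum_zQ_j^r(z)v_a(z)\ge1/u$. Hence the set of $z$ with $v_a(z)\ge1/(2u)$ has $Q_j^r$-measure at least $1/(2u)$. Deleting a largest entry of such a $z$, say at position $l$, leaves a $z'$ with $a\in L_l(z')$. Therefore
$$\sum_lQ_j^{r-1}\{z':a\in L_l(z')\}\ge1/(2u).$$
Discarding the long lists loses at most $1/(4u)$, so
$$Q_j[\tilde g,a]\ge\frac1{32ru^3}\ge u^{-4}.$$

Condition further on all of $y$. Then $\tilde g$ is a fixed kernel, and $(Q_j)$ still has its law given $\mathcal F_i$. The induction hypothesis, with $u^4$ in place of $u$, bounds the expected number of these values $a$ by $u^{4^r}+r-1$. Adding the exceptional contribution proves property 3. ∎

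*Proof of Theorem 4.* Take $m=\lfloor\log^{(r)}N\rfloor$, so that $t_r\le N$, and draw $(P_j)$ as in Lemma 7. Put
$$\mu=4^{-r}/2,\qquad u=\big\lceil\max\{1/(\tau\mu^r),\ \log m,\ 32r\}\big\rceil,\qquad R=u^{5^r}.$$
Let $\mathcal T$ be the set of transcripts that have at most $S$ values and are $(1/u)$-heavy for some $P_j$. We bound $\mathbb E\,\nu(\mathcal T)$ in two ways.

**From below.** By property 1, the expected number of $j$ with $|P_j|\ge\mu$ is at least $\mu m$. For each such $j$, apply Theorem 2 to the distribution $P_j/|P_j|$, with $G$ the set of transcripts whose output is correct for it. The resulting sets lie in $\mathcal T$, and they are disjoint by property 2. Thus
$$\mathbb E\,\nu(\mathcal T)\ge\mu me^{-2B}/4.$$

**From above.** For a history $h$, let $\sigma(h)$ be the first $j$ such that $h$ is $(1/u)$-heavy for $P_j$, or $\infty$ if there is none. This is a stopping time. Appending a summary does not change it.

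Suppose $h$ is followed by a value, and condition on $\sigma(h)=i$. If $\sigma(ha)<\infty$, then $a$ has mass at least $1/u$ under some $P_j$ with $j\ge i$. At most $u$ values do so for $j=i$. Property 3, applied to the fixed map $g_h$, handles $j>i$. Since $u+u^{4^r}+r\le R$,
$$\sum_a\Pr[\sigma(ha)<\infty]\le R\cdot\Pr[\sigma(h)<\infty].$$
Give each history the weight
$$\nu(h)\,\Pr[\sigma(h)<\infty]\,R^{-(\text{number of values in }h)}.$$
The empty history has weight 1, and the one-message extensions of $h$ weigh at most as much in total as $h$. Summing over complete transcripts gives $\mathbb E\,\nu(\mathcal T)\le R^S$.

**Comparison.** Put $A=5^rS$ and $\xi=\log m$. We have $\ln u\le\ln\xi+O(r^2\ln(n+s+1))$. The two bounds yield
$$\xi\ln2\le2B+O(r)+A\ln\xi+A\cdot O(r^2\ln(n+s+1)).$$
If $A>0$, use $A\ln\xi\le\xi/2+A\ln(2A)$. Since $S\le10s$, in all cases
$$\xi\le O(B+r)+2^{O(r)}s\ln(n+s+1).$$
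Finally $\log^{(r+1)}N\le\xi+1$. The statement about programs follows from Proposition 1. ∎

### A.5 Proof of Theorem 5

Use the domains $X_i$ of A.4 with $m=\lceil\log^{(r)}N\rceil$, so that $N\le t_r$. For $x,x'\in X_i$, let $\lambda(x,x')\in X_{i-1}$ be the length of their longest common prefix, capped at $t_{i-1}-1$.

From a block $x^{(r)}\in X_r^r$ derive shorter blocks $x^{(i)}\in X_i^i$ by comparing with the first entry:
$$x^{(i-1)}=\big(\lambda(x^{(i)}_2,x^{(i)}_1),\dots,\lambda(x^{(i)}_i,x^{(i)}_1)\big).$$

A *chain* is a sequence $(\ell_0,a_1,\ell_1,\dots,a_r,\ell_r)$ of the following form. The first entry $\ell_0$ lies in $X_0$. Each $a_i$ is a bit string of length $\ell_{i-1}+1$. Each $\ell_i\in X_i$ is $a_i$ padded entirely with zeros or entirely with ones. A chain defines $r+2$ *tests* on a block:
$$x_1^{(i)}\text{ begins with }a_i\quad(1\le i\le r),\qquad x^{(r)}_1\le\ell_r,\qquad x^{(r)}_1\ge\ell_r.$$

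**Lemma 8.** *For every distribution $P$ on $X_r$ there is a chain each of whose tests holds with probability at least $\theta=2^{-r(r+3)/2-1}$ under $P^r$.*

*Proof.* Put $Q_r=P$. Given $Q_i$ with $i\ge1$, take the longest prefix of $Q_i$-mass greater than $1/2$. There are two cases.

- If it is a full string, call it $v_i$ and let $E_i=\{v_i\}$.
- Otherwise let $v_i$ be its heavier one-bit extension, and let $E_i$ be the set of strings that do not begin with $v_i$.

In both cases the prefix $v_i$ has mass greater than $1/4$, and $Q_i(E_i)\ge1/2$. For $x\in E_i$, the number $\lambda(x,x')$ is the same for all $x'$ that begin with $v_i$, and it is less than the length of $v_i$. Let $Q_{i-1}$ be its law when $x$ is drawn from $Q_i$ conditioned on $E_i$.

Suppose $x^{(i)}\sim Q_i^i$. With probability at least $2^{-(i+1)}$, its first entry begins with $v_i$ and its other entries lie in $E_i$. Conditioned on this, $x^{(i-1)}\sim Q_{i-1}^{i-1}$. Multiplying over $i$, with probability at least $2^{-r(r+3)/2}$ every $x_1^{(i)}$ begins with $v_i$. So the first $r$ tests are likely enough provided each $a_i$ is a prefix of $v_i$.

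Define the *depth* of $\ell$ under $Q$ as $\min\{Q(x\le\ell),Q(x\ge\ell)\}$. Let $\ell_0$ be a median of $Q_0$, which has depth at least $1/2$.

Suppose $\ell_{i-1}$ has depth $c>0$ under $Q_{i-1}$. Then $\ell_{i-1}$ is less than the length of $v_i$, and we let $a_i$ be the first $\ell_{i-1}+1$ bits of $v_i$.

- In the first case $Q_{i-1}$ is a point mass, so $a_i=v_i$. Then $\ell_i=v_i$ has depth greater than $1/2$.
- In the second case the strings beginning with $a_i$ form an interval of mass greater than $1/4$. Mass at least $c/2$ lies outside this interval, so at least $c/4$ lies on one side. Let $\ell_i$ be the endpoint on that side.

Either way $\ell_i$ has depth at least $c/4$ under $Q_i$. Hence $\ell_r$ has depth at least $4^{-r}/2\ge\theta$ under $P$. ∎

*Proof of Theorem 5.* Split the data into $n'=\lfloor n/r\rfloor$ blocks. The *score* of a chain is the least number of blocks that pass any one of its tests. The score of an initial segment is the best score among its completions. All scores have sensitivity 1. Put
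$$\epsilon'=\frac{\epsilon}{2r+1},\qquad\beta=\frac{\epsilon'}{12},\qquad k=\lceil\log(r/\delta)\rceil+1.$$
The program is as follows, with budget $\epsilon'$ for each of its $2r+1$ steps.

1. Select $\ell_0\in X_0$ with the exponential mechanism.
2. For $i=1,\dots,r$:
   - Run $\mathsf{Anon}(g_i,k,\beta)$, where $g_i$ maps a block to the first $\ell_{i-1}+1$ bits of $x_1^{(i)}$. Stop if nothing is published.
   - Select $(a_i,\ell_i)$ with the exponential mechanism, among the extensions whose $a_i$ was published.
3. Output $\ell_r$.

**Budget.** We have $\epsilon'\ge-\ln(1-\beta)$ and $\gamma\ge1-e^{-\epsilon'}\ge6\beta$. Every $m'\ge\lceil k/\gamma-1\rceil$ satisfies $\gamma m'\ge k-1$. A binomial variable $Y$ satisfies $\Pr[Y\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb EY$. Hence $d(k,\beta,\epsilon')\le2^{1-k}\le\delta/r$, as required.

**Accuracy.** Put $A=\epsilon'n'$. For a large enough constant $C$, the hypothesis on $n$ implies
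$$\theta A\ge8(r+1)\ln\big(100(r+1)\max\{m,9rA\}\big),\qquad\theta A\ge48\big(2k+8\ln(100r)\big).\tag{4}$$
By Lemma 8 and the Chernoff bound, some chain scores at least $\theta n'/2$, except with probability $(r+2)e^{-\theta n'/8}\le0.01$.

By Markov's inequality, except with probability $0.01$, every sample has at most $100r\beta n'\le9rA$ rows. As $k\ge2$, each selection then has at most $\max\{m,9rA\}$ candidates.

On $M$ candidates, the exponential mechanism loses more than $(2/\epsilon')\ln(M/\zeta)$ in score with probability at most $\zeta$ [6]. Take $\zeta=1/(100(r+1))$. By (4), except with total probability $0.01$, each selection loses at most $\theta n'/(4(r+1))$.

Whenever the current segment scores at least $\theta n'/4$, the string $a_i$ of a best completion is shared by at least $\theta n'/4$ blocks. Its count in the fresh sample has mean at least $\theta A/48$. By (4) and the Chernoff bound, it is published except with probability $1/(100r)$. A best extension is then among the candidates.

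With probability at least $0.96$, the final chain therefore scores at least $\theta n'/4>0$. Some tuple is then at most $\ell_r$ and some tuple is at least $\ell_r$, so $\ell_r$ is an interior point. ∎
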